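# Penalty-free, Fully Distributed Algorithms for Irregular Gather, with Nearly Matching Deterministic Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the irregular gather problem, each of $p$ processors has a data block whose size $m_i$ only it knows, and the blocks must be collected at a root $r$. We use the one-ported, fully connected model in which communication partners name each other, $m$ data units cost $\alpha+\beta m$, and control information of constant size is covered by $\alpha$. Let $M=\sum_{i\ne r}m_i$. Träff's distributed algorithm takes time $3\lceil\log_2p\rceil\alpha+\beta M$ if it may choose the root, and pays a penalty of up to almost $\beta M$ if the root is given.

For a given root, we gather or scatter in time $(2\lceil\log_2(p-1)\rceil+2)\alpha+\beta M$, with no penalty. No deterministic gather algorithm in this model can improve this guarantee by more than six start-ups. For $\beta\le\alpha$ and every $M\ge1$, we also determine the worst-case deterministic time for gathering to a given root:
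$$\beta M+\alpha\bigl(\log_2p+\log_2\min\{p,\,1+\beta M/\alpha\}\pm O(\log\log p)\bigr).$$
If the algorithm may choose the root, time $\beta M+\alpha(\log_2p+O(\log\log p))$ suffices, and the coefficient of $\log_2p$ is optimal. All upper bounds include the communication needed to construct the schedule.

## 1 Introduction

A gather operation collects one data block from every processor at a root, and a scatter operation distributes blocks from the root. When all blocks have the same size, each processor can work out a good schedule on its own. In the *irregular* operations, such as `MPI_Gatherv` and `MPI_Scatterv` [5], the sizes differ, and a good schedule depends on information that is spread over the machine. This paper asks how many message start-ups are needed, schedule construction included, if the time spent on data is to be just the time the root needs to receive them.

Binomial trees solve the regular problems, see Chan *et al.* [2]. For the irregular problems, Bhatt *et al.* [1] give schedules for tree networks, and Träff [6] and Dichev *et al.* [4] build trees for MPI. All of these use global knowledge of the sizes. The closest work is the distributed algorithm of Träff [7] (see also [8]), which to our knowledge has the best previous bound for locally known sizes. With $M=\sum_{i\neq r}m_i$, it takes time $3\lceil\log_2p\rceil\alpha+\beta M$ for a root $r$ of its own choice. A given root may in addition have to wait. This penalty approaches $\beta M$, for instance when the root's half of the processors has no data and the other half has equal blocks. Träff [9] later showed that optimal ordered trees can be computed offline in polynomial time, whereas the non-ordered problem is NP-complete. Those results do not charge for learning the sizes.

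We use the model of [7]. Processors $0,\dots,p-1$ are fully connected and start at time $0$. Processor $i$ knows $p$, $i$, its own size $m_i\ge0$, and the root if one is given. To communicate, it names one partner and waits until that partner names it. There are no wildcard receives or time-outs. The two then exchange messages in time $\alpha+\beta m$, where $\alpha,\beta>0$ and $m$ is the larger of the two amounts of data. As in [7], local work is free and control information of constant size is charged only through $\alpha$. Thus a message may carry $O(1)$ words, each holding $\lceil\log_2p\rceil$ bits or a sum of sizes. A *segment* consists of the blocks of a range of consecutive processors, skipping the block of a given root. An algorithm is *ordered* if the data in each message form a segment.

The table gives the worst-case time beyond $\beta M$, in units of $\alpha$. Here $\mu=\beta M/\alpha$, logarithms are binary, and $p\ge4$.

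| Root | Träff [7] | Upper bound | Lower bound |
|---|---|---|---|
| given | $3\lceil\log p\rceil$ + penalty | $2\lceil\log(p-1)\rceil+2$ | $2\lfloor\log p\rfloor-2$ |
| given, for each $M\ge1$ | $3\lceil\log p\rceil$ + penalty | $\log p+\log\min\{p,1+\mu\}+O(\log\log p)$ | $\log p+\log\min\{p,1+\mu\}-O(\log\log p)$, if $\beta\le\alpha$ |
| chosen | $3\lceil\log p\rceil$ | $\log p+O(\log\log p)$ | $\lceil\log p\rceil$ (known, cf. [2]) |

The upper bounds are Theorems 1–3. The algorithms are deterministic and ordered, and never split a block. The first has no more than $3\lceil\log p\rceil$ start-ups for any $p\geq2$, does not need to know $\alpha$ or $\beta$, and also solves the scatter problem. The other two use the ratio $\alpha/\beta$ and are asymptotic improvements. The lower bounds are Theorem 4. They concern deterministic gather algorithms in the model above, in which the root does not know the other sizes in advance.

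We build on the idea of [7] that two adjacent subtrees should be joined at the root that has more work. Treating subtrees differently once they exceed a size threshold goes back to [6]. Butterfly exchanges and pointer jumping [10] are standard tools, and Lemma 9 is an influence argument in the style of Cook, Dwork and Reischuk [3].

## 2 Problem and algorithm

Let $L=\lceil\log p\rceil$. Outside the theorem statements, we measure time in units of $\alpha$ and sizes in units of $\alpha/\beta$. A message of size $m$ then costs $1+m$, and the non-root blocks have total size $\mu$. Our algorithms use no clocks; rounds only describe the order in which each processor performs its exchanges.

Suppose that $n$ processors, the *holders*, have adjacent segments which are to be collected at another processor, the *sink*. Take a binary tree whose leaves are the holders in order. For a node $H$, let $h(H)$ be its height and $M(H)$ the size of the data below it.

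Of the two children of an inner node, the one with more data *wins*, with ties going to the left. The *gather root* $\rho(H)$ of a leaf is its holder, and that of an inner node is the gather root of the winner. Once both children have been gathered, the loser's gather root sends its data to the winner's. This is the rule of [9, Proposition 1], a variant of that in [7].

Let $x$ be the gather root of the whole tree. We make one change: *the sink takes the place of $x$*. Holder $x$ first sends its own segment to the sink, and every message meant for $x$ goes to the sink instead.

**Lemma 1.** *If the holders and the sink are ready by time $t$, then the sink has the data of the whole tree $H$ by time $t+h(H)+1+M(H)$.*

*Proof:* We show by induction that a node $H$ not containing $x$ is gathered by time $t+h(H)+M(H)$, and that a node containing $x$ is at the sink by time $t+h(H)+1+M(H)$. Both claims hold for leaves. Let $H$ have winner $H'$ and loser $H''$, so that $M(H'')\le M(H')$.

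If $H$ does not contain $x$, both children are gathered by time $t+h(H)-1+M(H')$. If it does, then $x$ lies in $H'$. In that case the sink has $H'$, and $H''$ is gathered, by time $t+h(H)+M(H')$. In either case the remaining message costs $1+M(H'')$, which gives the claim. $\Box$

A holder needs only an *instruction* of constant size to follow this schedule. The instruction consists of three pointers, each possibly empty:

1. the first processor from which the holder receives;
2. its destination;
3. the processor from which that destination receives next.

A pointer to a sender includes the size of the message. Each holder attaches its third pointer to its data, so every receiver learns its senders one at a time. The sink needs only a pointer to $x$.

Call $(M(H),\rho(H))$ the *record* of $H$. It is determined by the records of the children. A holder's instruction is determined by the records of the nodes containing that holder and of their siblings.

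**Lemma 2.** *Suppose that the $n$ holders know each other's identities and order. For a tree of height $\lceil\log n\rceil$, all instructions can be constructed in $\lceil\log n\rceil+1$ rounds of unit cost. The last holder knows $x$ before the last round and is idle in that round.*

*Proof:* Let $d=\lfloor\log n\rfloor$. Divide the holders into $2^d$ consecutive groups of one or two, with the pairs first. The last group is a singleton, since $n<2^{d+1}$. Use the complete binary tree over the groups, with two leaves below each pair. The first member of each group is its *controller*.

If there are pairs, one round gives each controller the record of the second member. The controllers then run a *butterfly*. In round $j=1,\dots,d$, controllers whose group numbers differ exactly in the $j$th lowest bit exchange the records of their current subtrees of $2^{j-1}$ groups, and both compute the record of the parent.

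Each controller has now seen all records needed for the instructions of its group. In one last round it instructs the second member, if there is one. $\Box$

Apply Lemma 2 to the $p-1$ non-root processors, and let the last of them use its idle round to tell $r$ about $x$. Then apply Lemma 1 with sink $r$.

For scatter, we use the same construction and reverse the data schedule in time. Only the pointers need to change. Add to the record of $H$ a pointer to the last sender within $H$, that is, to the gather root of its loser. Each holder can then determine its own last sender and the sender that precedes it at its destination, where $x$ counts as the first sender of $r$. The root is also told its last sender. During the scatter, each holder returns the pointer to the preceding sender in the same exchange in which it receives its data. We have proved the following.

**Theorem 1.** *For any $p\ge2$ and any given root $r$, the irregular gather and scatter problems with locally known sizes can be solved by ordered, deterministic algorithms in time at most*
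$$\bigl(2\lceil\log_2(p-1)\rceil+2\bigr)\alpha+\beta\sum_{i\ne r}m_i .$$

## 3 A faster algorithm for small problems

Very small segments can travel with the butterfly at almost no cost. If the total size is moderate, few holders remain afterwards, but they are at unpredictable places. We first show how to gather from them.

Holders with adjacent segments form a *list* if each knows the length $N$ of the list, its own position, and the identities of its two neighbors.

**Lemma 3.** *A list of $N$ holders can be prepared, without the sink, in time $3\lceil\log N\rceil+1$. Once it is prepared and a sink that knows the first holder is ready, its data, of size $m$, can be delivered in time $\lceil\log N\rceil+2+m$.*

*Proof:* Form the $2^d$ groups of Lemma 2. If there are pairs, each second member uses two rounds to introduce its two neighbors to each other. The controllers now form a list.

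Next we use pointer jumping. For $j=0,\dots,d-2$, controller $k$ introduces controllers $k-2^j$ and $k+2^j$ to each other, where these exist. The pairs $\{k,k+2^j\}$ split into two matchings according to the parity of $\lfloor k/2^j\rfloor$, so each step takes two rounds. After at most $2\lceil\log N\rceil$ rounds in all, the controllers know their butterfly partners. These are the only further identities used in Lemma 2, which completes the preparation.

For delivery, the first holder tells the sink about $x$, and Lemma 1 applies. $\Box$

Now let the participating processors be divided into $2^D$ consecutive groups, $D\le L$, each with a controller. A *subcube of level $j$* consists of the groups $a2^j,\dots,(a+1)2^j-1$ for some $a$. If $j\geq 1$, it has two *halves* of level $j-1$, which are siblings. Write $f(H)$ for the first processor of a subcube $H$.

Put $\delta=1/L$, and call $H$ *light* if $M(H)\le\delta$. The *parcels* of $H$ are its maximal light subcubes and its non-light groups. They partition $H$ into consecutive ranges.

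**Lemma 4.** *Any $2L+1$ consecutive parcels have total size more than $\delta$. Hence a run of consecutive parcels of total size $m$ has at most $(2L+1)(1+Lm)$ members.*

*Proof:* The union of the $2L+1$ parcels is a range of groups. Consider the maximal subcubes contained in this range. Either the range is the whole cube, or there are at most two of them on each of the levels $0,\dots,D-1$. So there are at most $2L$, and one of them contains two parcels. That subcube is not light, by the definition of parcels. The second claim follows by cutting the run into pieces of $2L+1$ parcels. $\Box$

Define a sequence of holders $\ell(H)$ as follows.

- If $H$ is light, $\ell(H)$ consists of $f(H)$, which is to hold all data of $H$.
- If $H$ is a non-light group, $\ell(H)$ consists of its members. (In Section 4 the controller will be left out.)
- Otherwise, $\ell(H)$ is the concatenation of the sequences of the two halves.

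**Lemma 5.** *Suppose that each controller knows its butterfly partners and the total data size of its group, and has the group's data if the group is light. The butterfly can be run with rounds of cost at most $1+\delta$ so that the following holds after round $j$ for every subcube $H$ of level at most $j$.*

1. *Each controller in $H$ knows the length of $\ell(H)$, which members of its group occur in it, their positions, and their neighbors. This information takes $O(1)$ words.*
2. *If $H$ is light, the controller of its first group has all data of $H$.*

*Proof:* Let the record of $H$ contain $M(H)$ and the length, first entry and last entry of $\ell(H)$. When two halves are joined into a light subcube, the sequence collapses to its first entry. Otherwise, positions in the right half increase by the length of the left sequence, and the two adjoining ends become neighbors. Each controller can make these updates from the two records. A group contributes nothing, its first member, or its whole sequence, at consecutive positions, so $O(1)$ words suffice.

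For the second claim, the first controller of a light right half attaches a copy of that half's data to its message. Its partner is the first controller of the left half, which keeps the copy if the union is light. $\Box$

We apply this to the $p-1$ non-root processors, grouped as in Lemma 2. In an initial round, each second member sends its size to its controller, together with a copy of its block if that has size at most $\delta$. In a final round it receives its list information. Since $D\le L-1$, all this ends by time $(L+1)(1+\delta)\le L+3$. The data are now held by a list whose length, by Lemma 4, satisfies
$$N\le\min\{p,\;2(2L+1)(1+L\mu)\}.\tag{1}$$

Preparing this list could leave the root idle for too long. We therefore split off a short list that keeps the root occupied. Let $K=2L(2L+1)(3L+1)$. Let $A$ consist of the first $\min\{N,K\}$ holders and $B$ of the rest. Each holder knows to which list it belongs, and the two lists are prepared concurrently.

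The root knows the first holder of $A$, which is the first non-root processor. The last holder of $A$ knows the first holder of $B$, if there is one. It adds this identity to the records used in preparing $A$, so the root can learn it at the start of the delivery. By Lemma 3, the root has the data of $A$ by time
$$t=L+3+4\lceil\log K\rceil+3+M(A).$$

If $B$ is not empty, then $A$ covers at least $K/2$ whole parcels, and Lemma 4 gives $M(A)>3L+1$. The preparation of $B$ ends by time $(L+3)+(3L+1)$, which is less than $t$. The root therefore has all data by time $t+\lceil\log N\rceil+2+M(B)$. With (1) and $\log K=O(\log L)$, this gives the second result.

**Theorem 2.** *Let $p\ge4$, let the root $r$ be given, and let $\alpha/\beta$ be known to all processors. With $M=\sum_{i\neq r}m_i$, which need not be known, the irregular gather problem can be solved by an ordered, deterministic algorithm in time*
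$$\beta M+\alpha\bigl(\log_2p+\log_2\min\{p,\,1+\beta M/\alpha\}+O(\log\log p)\bigr).$$

## 4 An algorithm that chooses its root

To get close to $\log p$ start-ups for large problems, large blocks must start moving long before the butterfly ends. A controller engaged in a long transmission would stall the butterfly, so we choose the controllers according to the data. A subcube then starts gathering as soon as it has enough data to cover the remaining control time.

Keep $\delta=1/L$, and put
$$\Gamma=4L+2,\qquad \Lambda_j=(L-j+1)\Gamma,\qquad g=L\Lambda_0+2=O(L^3).$$
If $p<g$, then $p$ is bounded by an absolute constant and we use Theorem 1. Otherwise let $D=\lfloor\log(p/g)\rfloor$, and divide all $p$ processors into $2^D$ consecutive groups of between $g$ and $2g$ members. The first member of a group is its *head*.

A group is *dense* if all members other than the head have blocks larger than $\delta$. Its controller is then its last member, which keeps its block for now. In any other group, the controller is the first non-head member with a block of size at most $\delta$. If such a group is light, all its data are collected at the controller. If it is not light, the controller passes its block to the preceding processor. Controllers are left out of the sequences $\ell(H)$.

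**Lemma 6.** *By a time $t_0=O(\log L)$, these choices and transfers can be completed, with the assumptions of Lemma 5 satisfied.*

*Proof:* A binomial reduction and broadcast in each group make its total size and its controller known to all members in time $O(\log g)$. A light group is gathered along a binomial tree to its head and sent on to the controller. Every data message in the setup has size at most $\delta$, so the transfers also take time $O(\log g)$.

It remains to tell the controllers their partners. For $j=1,\dots,D$, member $j$ of each group communicates with member $j$ of the partner group of round $j$. They exchange the offsets of their controllers within the groups. All these exchanges take place in one round, and an offset has $O(\log L)$ bits.

The $D$ offsets are gathered along a binomial tree, packed into words of $L$ bits. Step $s$ moves at most $2^s$ offsets per sender and needs $O(1+2^s(\log L)/L)$ messages. The sum over all steps is $O(\log L)$. Another $O(\log L)$ messages take the offsets to the controller. $\Box$

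For a subcube $H$, let $w(H)=M(H)-m_{f(H)}$. Call a subcube $H$ of level $j$ *full* if $w(H)\ge\Lambda_j$. The value $w$ does not decrease from a half to its parent, while the threshold does. Hence the parent of a full subcube is full.

Starting from the whole cube, split a subcube into its halves whenever at least one of them is full. The resulting subcubes are the *cells*. A cell is one of the following:

- a minimal full subcube;
- a non-full subcube with a full sibling;
- the whole cube, if that is not full.

In a dense group, the members other than the head and the controller have more than $(g-2)\delta=\Lambda_0$ data. Every dense group is therefore a minimal full cell. Let $b(H)$ be the size of the controller's block if the cell $H$ is a dense group, and $0$ otherwise. Every minimal full cell satisfies
$$w(H)-b(H)\ge\Gamma.\tag{2}$$

Above the cells we use the rule of [7, Lemma 1]. For a subcube with no full half, and in particular for a cell, set $\rho(H)=f(H)$ and $W(H)=w(H)$. For any other subcube, the half $H'$ with the larger $W$ wins against the other half $H''$, with ties going to the left, and
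$$\rho(H)=\rho(H'),\qquad W(H)=W(H')+M(H'').$$
Thus $W(H)=M(H)-m_{\rho(H)}$, and $W(H)$ is at least the value of every cell in $H$. We add $m_{f(H)}$, $W(H)$ and $\rho(H)$ to the records. After the setup, the algorithm proceeds as follows.

1. The controllers run the butterfly of Lemma 5. Each head waits for its controller.
2. Each controller interrupts the butterfly once, for a *handover*. It does so as soon as its current subcube is full (possibly before round 1), or after round $D$ if that never happens. At this point the records tell it its cell $H$. It sends its head the group's information about $\ell(H)$, together with the data of a light parcel if the head is that parcel's holder.
3. The head broadcasts the list information to the other non-controllers of its group. The list $\ell(H)$ without its first entry is gathered by Lemma 3, with sink $f(H)$.
4. After round $D$ and its handover, the controller of the first group of each cell $H$ computes the instruction of $f(H)$ for the tree above the cells. It sends this to $f(H)$, adding its own block if the group is dense. Processor $f(H)$ accepts the message after Step 3.
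5. The gather roots of the cells follow their instructions. There is no separate sink, and the gather root of the whole cube becomes $r$.

Every message carries at most one segment. In a dense group this holds because the controller is the last member.

**Lemma 7.** *There is a $c=O(\log L)$ with the following property. If all handovers in a cell $H$ end by time $t$, then Step 3 ends in $H$ by time $t+c+w(H)-b(H)$.*

*Proof:* In a non-full subcube, the parcels other than the first have total size less than $\Lambda_0$. By Lemma 4, such a subcube has at most $1+(2L+1)(1+L\Lambda_0)$ parcels, each with at most $2g$ holders. A cell is a single group, a non-full subcube, or the union of two non-full halves. Its list therefore has length $L^{O(1)}$.

The broadcast takes time $O(\log g)$. The data to be delivered have size at most $w(H)-b(H)$, so Lemma 3 gives the claim. $\Box$

**Lemma 8.** *Let $t_1=t_0+c+8$. If a subcube $H$ of level $j$ is full or is the whole cube, then $\rho(H)$ has its instruction and all data of $H$ by time $t_1+j+W(H)$.*

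*Proof:* We begin with two bounds on the controllers. A round and a handover each cost at most $1+\delta\le2$, and a head is always ready for its handover. By induction, all controllers complete round $j$, and any handover directly after it, by time $t_0+4j+2$. This gives:

(a) All rounds and handovers end by time $t_0+\Gamma$.

If a subcube of level $j$ has no full proper subcube, its controllers perform rounds $1,\dots,j$ among themselves without interruption. Since $j\delta\le1$, this gives:

(b) In such a subcube, round $j$ ends by time $t_0+j+1$.

Write $T(H)$ for the time to be bounded. If the whole cube is not full, then by (b) all handovers end by time $t_0+D+3$. Lemma 7 and one message for Step 4 prove the claim. Assume from now on that the whole cube is full.

*Minimal full cells.* Let $H$ be such a cell, of level $j$. By (b), its handovers end by time $t_0+j+3$. Step 3 thus ends by time $t_0+j+3+c+w(H)-b(H)$. By (a) and (2), the controller is also ready for Step 4 by then. That step costs $1+b(H)$, so $T(H)\le t_1+j+W(H)$.

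*Non-full cells.* Let $H$ be such a cell, of level $j$, with full sibling $\bar H$. Then $b(H)=0$ and $w(H)<\Lambda_j$. We claim that
$$T(H)\le t_1+j+W(\bar H).\tag{3}$$

Suppose first that $\bar H$ is minimal full. Its handovers end by time $t_0+j+3$, and (b) applies to $H$. Round $j+1$ therefore ends by time $t_0+j+5$, and the handovers in $H$ end by time $t_0+j+7$. Since $W(\bar H)\ge\Lambda_j\ge\max\{w(H),\Gamma\}$, Lemma 7 and (a) show that Step 4 can start by time $t_0+j+7+c+W(\bar H)$. This proves (3).

Otherwise, $\bar H$ contains a full cell of level less than $j$. Then $W(\bar H)\ge\Lambda_{j-1}=\Lambda_j+\Gamma$. By (a) and Lemma 7, $T(H)\le t_0+\Gamma+c+\Lambda_j+1$, which again proves (3).

*Split subcubes.* Let $H$ have level $j+1$, winner $H'$ and loser $H''$. Both halves are complete by time $t_1+j+W(H')$. For a full half this follows by induction, and for a non-full half from (3). The message from the loser costs $1+M(H'')$, so $T(H)\le t_1+j+1+W(H)$. $\Box$

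For the whole cube, $j=D\le\log p$ and $W=\sum_{i\ne r}m_i$. Lemmas 6–8 thus give the third result.

**Theorem 3.** *Let $p\ge4$, and let $\alpha/\beta$ be known to all processors. An ordered, deterministic algorithm gathers all blocks at a root $r$ of its own choice in time*
$$\bigl(\log_2p+O(\log\log p)\bigr)\alpha+\beta\sum_{i\ne r}m_i .$$

## 5 Lower bounds

A given root incurs two costs, one after the other. It needs about $\log p$ start-ups to find any data. After that, the messages it receives can only about double in size from one to the next, unless it spends time waiting.

In this section, an algorithm may use clocks, send unlimited control information, and split, copy and reorder blocks. It must be deterministic and name its partners as in Section 1. Data units must reach the root as data; they cannot be encoded in control information.

**Lemma 9.** *For every algorithm with a given root $r$ and every integer $k\ge0$, there is a set $S\ni r$ of at most $2^{k+1}$ processors with the following property. On any instance in which all blocks in $S$ are empty, no exchange of $r$ that starts by time $k$ carries data.*

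*Proof:* The *history* of a processor at time $t$ consists of its input and the exchanges it has completed by time $t$, with their times and messages. It determines the processor's next request, if there is one: the partner, the message, and the time at which it is posted.

We construct sets $S(v,k)\ni v$ of size at most $2^k$ such that, whenever the blocks in $S(v,k)$ are empty, the history of $v$ at time $k$ is the same as on the all-empty instance. Put $S(v,0)=\{v\}$. Let $u$ be the partner in the next request of $v$ after its history at time $k$ on the all-empty instance. Put
$$S(v,k+1)=S(v,k)\cup S(u,k),$$
or $S(v,k+1)=S(v,k)$ if there is no such request.

Suppose that the blocks in $S(v,k+1)$ are empty. The histories of $v$ and $u$ at time $k$, and hence their next requests, are then as on the all-empty instance. An exchange that has started but not ended by time $k$ is the next request of both its participants. Whether $v$ has such an exchange, and its times and messages, are therefore also as on the all-empty instance. So all exchanges of $v$ that *start* by time $k$ are unchanged. These include all that end by time $k+1$, because an exchange takes at least unit time. This completes the induction.

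Take $S=S(r,k+1)$. The exchanges of $r$ that start by time $k$ are as on the all-empty instance, so they carry no data. $\Box$

**Lemma 10.** *Suppose that all blocks have size at most $y$, that $\mu>0$, and that a gather ends at time $\mu+E$. Let the root receive new data in $q$ exchanges, the first of which starts at time $\tau_1$. Then*
$$E\ge\tau_1+q\qquad\text{and}\qquad 2^q\ge1+\frac{\mu}{y+E}.$$

*Proof:* Let the $i$th of these exchanges start at time $\tau_i$. Let $s_i$ be the amount of distinct non-root data at the root after it, so that $s_0=0$ and $s_q=\mu$. The root is one-ported, so
$$\mu+E\ge\tau_i+(q-i+1)+\mu-s_{i-1}.$$
For $i=1$ this is the first claim. In general it gives $\tau_i\le E+s_{i-1}$.

At time $\tau_i$, no processor can have more than $y+\tau_i$ distinct data. Hence $s_i\le s_{i-1}+y+\tau_i\le2s_{i-1}+y+E$, and so $\mu\le(2^q-1)(y+E)$. $\Box$

**Theorem 4.** *Let $p\ge4$, and consider a deterministic gather algorithm, as specified above, in which each processor initially knows only its own block size. Write $M=\sum_{i\ne r}m_i$.*

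1. *If the root is given, some instance takes time at least $\beta M+(2\lfloor\log_2p\rfloor-2)\alpha$.*
2. *If the root is given and $\beta\le\alpha$, then for every integer $M\ge1$ some instance with that total size takes time at least*
$$\beta M+\alpha\bigl(\log_2p+\log_2\min\{p,\,1+\beta M/\alpha\}-\log_2(3+2\log_2p)-3\bigr).$$
3. *If the algorithm chooses the root, some instance takes time at least $\beta M+\lceil\log_2p\rceil\alpha$.*

*Proof:* On each instance below, write the scaled running time as $\mu+E$. We may assume $E<2\log p$, since otherwise the claim holds. If exactly $n$ non-root blocks have a common size $y\ge2p\log p$ and the other non-root blocks are empty, then
$$1+\frac{\mu}{y+E}=1+n-\frac{nE}{y+E}>n.\tag{4}$$

For the first two claims, let $d=\lfloor\log p\rfloor$ and apply Lemma 9 with $k=d-2$. There are $n\ge p/2\geq 2^{d-1}$ processors outside $S$. We place data only on them, so $\tau_1\ge d-2$.

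For the first claim, give each of them a block of size $y\ge2p\log p$. Lemma 10 and (4) give $2^q>2^{d-1}$. Thus $q\ge d$ and $E\ge2d-2$.

For the second claim, spread the $M$ units over them as evenly as possible. One unit has scaled size $\beta/\alpha\le1$, so we may take $y=2\mu/p+1$. Then
$$1\le y+E\le(3+E)\max\{1,(1+\mu)/p\},$$
and Lemma 10 gives
$$2^q\ge\frac{1+\mu}{y+E}\ge\frac{\min\{p,1+\mu\}}{3+2\log p}.$$
The claim follows from $E\ge d-2+q$ and $d>\log p-1$.

The third claim is the familiar bound for the regular problem. Give all $p$ processors blocks of size $y\ge2p\log p$. Whichever root is chosen, Lemma 10 and (4) give $2^q>p-1$, so $E\ge\lceil\log p\rceil$. $\Box$

## 6 Conclusion

With locally known sizes, deterministic irregular gather with data term exactly $\beta M$ needs $2\log_2p\pm O(1)$ start-ups in the worst case for a given root, and $(1+o(1))\log_2p$ for a root chosen by the algorithm. The penalty in [7] can be removed, and the coefficient $3$ can be replaced by the optimal coefficients $2$ and $1$.

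The algorithm of Theorem 1 uses only a butterfly and a tree, and seems the one best suited for an MPI library. We have not implemented it. It remains open whether the $O(\log\log p)$ term in Theorem 3 is necessary. Our lower bounds for a given root do not cover randomization, wildcard receives, or a root that knows all sizes in advance. MPI provides the last two, and it would be useful to know how much they help.
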